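# The Number of Polar Codes Needed for All Symmetric Channels of a Given Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far polar codes are from being universal, for binary-input symmetric channels and an arbitrary fixed binary polarizing kernel. First, the polarized sets determine the channel, so two inequivalent channels never share a capacity-achieving polar code under successive cancellation decoding. Second, for every $C\in(0,1)$, the number of polar codes needed to reach rate $C-\epsilon$ on all such channels of capacity $C$ is $2^{\Theta(\log^3(1/\epsilon))}$ as $\epsilon\to0$. Both converse statements also hold with dynamic frozen bits and successive list decoding with lists of subexponential size. Finally, the polarized sets of two binary-input channels are essentially nested for every input distribution if and only if the channels are ordered by the less noisy relation. A counterexample shows that a previously stated nesting theorem for more capable channels is false.

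---

Under optimal decoding, one polar code achieves capacity on all binary-input memoryless symmetric (BMS) channels of capacity $C$ [4, Chapter 7]. Under successive cancellation (SC) decoding this fails, as an example with an erasure channel and a binary symmetric channel shows [3]. Sutter and Renes [1] and Şaşoğlu and Wang [5] proved that an SC-decoded polar code remains reliable on every less noisy channel. Sutter and Renes also asked for a better understanding of how the polarized sets of two arbitrary channels are related. For channels of equal capacity this raises two questions. Which channels share a capacity-achieving polar code? And if a gap $\epsilon$ to capacity is tolerated, how many codes are needed to serve all channels?

We answer both questions for every fixed binary polarizing kernel, in the limit of large blocklength and with a decoder that knows the channel. Two BMS channels share a capacity-achieving polar code only if they are equivalent (Theorem 5). The number of codes needed at gap $\epsilon$ is $2^{\Theta(\log^3(1/\epsilon))}$, for every capacity $C\in(0,1)$ (Theorem 6). The latter is our main result. It says that an encoder which knows the capacity needs $\Theta(\log^3(1/\epsilon))$ further bits about the channel. Neither dynamic frozen bits nor successive list decoding with list size $2^{o(n)}$ reduces this order.

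The upper bound rests on the less noisy theorem of [1, 5]. For the lower bound we perturb an erasure channel by very rare bit flips and steer the polarization process to a synthesized channel that detects the perturbation.

We also revisit the two main statements of [1]. For binary inputs the less noisy theorem has an exact converse, provided that nesting is required for all input distributions (Theorem 11). The statement for more capable channels and an optimized input distribution does not hold (Proposition 12).

*Previous work.*—Hassani, Korada and Urbanke [3] gave convergent bounds on the rate that polar codes achieve on two given channels. Renes, Sutter and Hassani [6] gave sufficient conditions for alignment and for nonalignment. These tests apply to one pair at a time and do not identify the pairs with no rate loss. Our Proposition 2 is the converse bound of [3], extended to lists and dynamic frozen bits.

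Approximation of channels by degradation goes back to code construction algorithms [10]. In the same spirit, Wang and Guruswami [9] cover the BMS channels by $2^{O(1/\epsilon)}$ groups of diameter $\epsilon$. We know of no earlier lower bound on the number of polar codes that grows as $\epsilon\to0$. The universal schemes of [5, 7] change the transform as the gap shrinks, so our lower bound does not apply to them.

*Structure.*—Section I fixes the notation and the coding model. Section II shows that the polarized sets determine the channel. Sections III and IV prove the upper and the lower bound on the number of codes. Section V treats less noisy and more capable channels, and Section VI discusses what remains open.

## I. Preliminaries

All channels have binary input and a finite output alphabet. We write $\log$ for the binary logarithm and $H_b$ for the binary entropy function. For sets $\mathcal A,\mathcal B\subseteq[n]$, the notation $\mathcal A\mathrel{\dot\subseteq}\mathcal B$ means $|\mathcal A\setminus\mathcal B|=o(n)$.

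A BMS channel $W$ can be viewed as a channel $\mathrm{BSC}(p)$ whose crossover probability $p\in[0,\frac12]$ is random and known to the receiver. Two BMS channels are *equivalent* if $p$ has the same law for both. With $u=(1-2p)^2$, put
$$H(W)=1-I(W)=\mathbb E\,H_b(p),\qquad Z(W)=\mathbb E\sqrt{1-u},\qquad m_j(W)=\mathbb E\,u^j .$$

Let $W\boxtimes V$ be the channel seen by the sum of two independent uniform bits observed through $W$ and $V$. Let $W\circledast V$ be the channel seen by one bit observed through both. Both operations are bilinear in the laws of the crossover probabilities. We use the standard relations [2, 11]
$$\begin{gathered}H(W\boxtimes V)+H(W\circledast V)=H(W)+H(V),\qquad H(W)\le Z(W),\\ Z(W\circledast V)=Z(W)Z(V),\qquad Z(W\boxtimes V)\le Z(W)+Z(V),\end{gathered}\tag{1}$$
and
$$m_j(W\boxtimes V)=m_j(W)m_j(V),\qquad I(W)=\sum_{j\ge1}\gamma_jm_j(W),\tag{2}$$
where $\gamma_j=1/(2j(2j-1)\ln2)$ and $\sum_j\gamma_j=1$.

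Throughout, $G$ is a fixed *polarizing kernel*: an invertible binary $\ell\times\ell$ matrix, none of whose column permutations is lower triangular. Arıkan's kernel is $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. For $n=\ell^k$, let $X^n$ be uniform, let $Y^n$ be its observation through $W$, and put $U^n=G^{\otimes k}X^n$.

We label the indices $i\in[n]$ lexicographically by words $s\in[\ell]^k$, and denote the channel from $U_i$ to $(U^{i-1},Y^n)$ by $W^s$. Then $W^{ss'}=(W^s)^{s'}$. The indices whose label starts with a given word $s$ form an interval, the *block* of $s$. By the chain rule, the average of $H(U_i|U^{i-1},Y^n)$ over this block is $H(W^s)$.

**Proposition 1.** *There are two letters of $[\ell]$, denoted by $-$ and $+$, and integers $2\le d,b\le\ell$, such that $W^-=W^{\boxtimes d}$ and $W^+=W^{\circledast b}$ for every BMS channel $W$.*

*Proof.* Let $L_i$ be the span of the first $i$ rows of $G$. By assumption, some $L_i$ is not a coordinate subspace. Take the first such $i$. Knowing $U^{i-1}$ then amounts to knowing $i-1$ coordinates of $X^\ell$. Up to a known bit, $U_i$ is the sum of $d\ge2$ other coordinates.

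The second claim is [8, Lemma 3]. To see it, take the last $i$ for which $L_{i-1}$ is not a coordinate subspace. Then $L_i$ is the coordinate subspace of some set $\mathcal T$, and $U^{i-1}$ determines $X[\mathcal T]$ up to adding one nonzero vector. This vector has weight $b\ge2$, since otherwise $L_{i-1}$ would be a coordinate subspace. So $U_i$ is observed $b$ times. ∎

The *polarized set* of $W$ is
$$\mathcal D^n(W)=\{i\in[n]:H(U_i|U^{i-1},Y^n)\le n^{-2}\}.$$
By [8, Theorems 4 and 9] it has $nI(W)+o(n)$ elements, and all but $o(n)$ of the other indices have entropy $1-o(1)$. Replacing $n^{-2}$ by a constant in $(0,1)$ changes only $o(n)$ indices. For Arıkan's kernel the same holds for the threshold $2^{-n^\beta}$ with $0<\beta<\frac12$ [13].

It follows that $\mathcal D^n(W)$ has limiting density $I(W^s)$ in the block of $s$. Therefore, as observed in [3, 6],
$$I(V^s)>I(W^s)\ \text{ for some word }s\quad\Longrightarrow\quad|\mathcal D^n(V)\setminus\mathcal D^n(W)|=\Omega(n).\tag{3}$$
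We also define
$$\Delta(W,V):=\sup_k\ \ell^{-k}\sum_{s\in[\ell]^k}|I(W^s)-I(V^s)|=\lim_{n\to\infty}\frac{|\mathcal D^n(W)\,\triangle\,\mathcal D^n(V)|}{n}.\tag{4}$$
The averages in (4) are nondecreasing in $k$ by the chain rule, and the last equality follows from polarization.

**Definition 1.** A *code* specifies, for each $n=\ell^k$, a frozen set $\mathcal F\subseteq[n]$ and bits $S_i=f_i(U^i)$ for $i\in\mathcal F$, which are supplied to the decoder. Its rate is $\liminf_n(1-|\mathcal F|/n)$. The code is *reliable* on $W$ if there are lists $\mathcal L_1,\dots,\mathcal L_n$, of size at most $2^{o(n)}$, such that

- $\mathcal L_t$ is a function of $Y^n$ and $S[\mathcal F\cap[t]]$, and
- with probability tending to one, $U^t\in\mathcal L_t$ for all $t$.

The lists may depend on $W$.

The choice $S_i=U_i$ gives a standard polar code, with uniformly random frozen values known to the receiver. Lists of size one include SC decoding. The definition also covers SC list decoding [16], cyclic redundancy checks and other dynamic frozen bits.

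**Proposition 2.** *If a code of rate at least $C-\epsilon$ is reliable on two BMS channels $W$ and $V$ of capacity $C$, then $\Delta(W,V)\le2\epsilon$.*

*Proof.* Let $\mathcal B=\{t'+1,\dots,t\}$ be the block of a fixed word $s$. Fano's inequality for lists gives $H(U^t\,|\,Y^n,S[\mathcal F\cap[t]])=o(n)$. Since $S[\mathcal F\cap[t']]$ is a function of $U^{t'}$,
$$|\mathcal B|\,H(W^s)=H(U[\mathcal B]\,|\,U^{t'},Y^n)\le|\mathcal F\cap\mathcal B|+o(n).$$
The same bound holds for $V$. Summing over the words of a fixed length $k$ gives
$$\ell^{-k}\sum_s\max\{H(W^s),H(V^s)\}\le1-C+\epsilon .$$
The left side equals $1-C+\frac12\ell^{-k}\sum_s|I(W^s)-I(V^s)|$. ∎

A channel $W:X\to Y$ is *less noisy* than $V:X\to Z$, written $W\succeq V$, if $I(T;Y)\ge I(T;Z)$ for all Markov chains $T-X-(Y,Z)$. It is *more capable* than $V$ if $I(X;Y)\ge I(X;Z)$ for all $P_X$.

**Proposition 3.**

*(a) [12] We have $W\succeq V$ if and only if $I(X;Y)-I(X;Z)$ is concave in $P_X$.*

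*(b) [1, Theorem 10], [5, Appendix A] If $W\succeq V$, then $H(U_i|U^{i-1},Y^n)\le H(U_i|U^{i-1},Z^n)$ for all $i$ and all i.i.d. inputs.*

Part (b) holds for every kernel. Indeed, the less noisy relation passes to product channels [1, Proposition 5], and it can then be applied conditionally on $U^{i-1}$.

For a BMS channel define
$$F_W(a)=\mathbb E\,\frac{u}{1-au},\qquad0\le a<1 .$$
As a function of the input bias $t=1-2P_X(1)$, the information $I(X;Y)$ has second derivative $-F_W(t^2)/\ln2$. Proposition 3(a) and (2) therefore give
$$W\succeq V\iff F_W\ge F_V,\qquad\quad I(W)=\frac1{\ln2}\int_0^1(1-t)F_W(t^2)\,dt.\tag{5}$$

## II. Rigidity of the Polarized Sets

The words consisting only of the letter $-$ already detect any difference in the moments.

**Proposition 4.** *Suppose that $m_i(V)=m_i(W)$ for $i<j$ and that $m_j(V)>m_j(W)$. Then $I(V^s)>I(W^s)$ for all sufficiently long words $s=--\cdots-$.*

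*Proof.* Put $N=d^{|s|}$. The moments $m_i(W)$ are nonincreasing in $i$, so (2) gives
$$I(V^s)-I(W^s)=\sum_{i\ge j}\gamma_i\big(m_i(V)^N-m_i(W)^N\big)\ge\gamma_j\,m_j(V)^N-m_j(W)^N.$$
This is positive for large $N$. ∎

**Theorem 5.** *Let $W$ and $V$ be inequivalent BMS channels.*

*(a) We have $\Delta(W,V)>0$. If both channels have capacity $C$, the largest rate of a code that is reliable on both is $C-\Delta(W,V)/2$, which is less than $C$.*

*(b) For Arıkan's kernel and any $0\le x<y\le1$, the sets $\mathcal D^n(W)$ and $\mathcal D^n(V)$ differ in $\Omega(n)$ indices between $xn$ and $yn$.*

*Proof.* A law on $[0,1]$ is determined by its moments. Proposition 4, possibly with $W$ and $V$ exchanged, therefore gives $\Delta(W,V)>0$. Proposition 2 bounds the common rate by $C-\Delta(W,V)/2$. The polar code with information set $\mathcal D^n(W)\cap\mathcal D^n(V)$ attains this rate under SC decoding.

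For (b), the interval contains the block of some word $s$. In this block the two sets differ with limiting density $\Delta(W^s,V^s)$. By (a) it suffices to show that $W\mapsto W^-$ and $W\mapsto W^+$ are injective up to equivalence.

The first map squares all moments. The second squares the nonnegative function
$$z\mapsto\mathbb E\big[p^z(1-p)^{1-z}+p^{1-z}(1-p)^z\big],\qquad0<z<1 .$$
By linear independence of exponentials, this function determines the law of $p$ on $(0,\frac12]$, and hence the whole law. ∎

## III. The Number of Polar Codes

Let $\mathcal N_C(\epsilon)$ be the smallest size of a family of codes, each of rate at least $C-\epsilon$, such that every BMS channel of capacity $C$ has a reliable code in the family.

**Theorem 6.** *There is an absolute constant $c'$ with the following property. For every polarizing kernel and every $C\in(0,1)$ there is a constant $c>0$ such that, for all sufficiently small $\epsilon>0$,*
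$$c\,\log^3\frac1\epsilon\ \le\ \log\mathcal N_C(\epsilon)\ \le\ c'\log^3\frac1\epsilon .$$
*The upper bound is achieved by standard polar codes under SC decoding.*

We prove the upper bound here and the lower bound in Section IV. By (5), approximating a channel in the less noisy order amounts to approximating the analytic function $F_W$. We do this by rounding finitely many coefficients of a series, as in the classical entropy estimates for analytic functions [14].

**Proposition 7.** *For $0<\epsilon<\frac18$ there is a set $\mathcal V$ of $2^{O(\log^3(1/\epsilon))}$ BMS channels with the following property. Every BMS channel $W$ satisfies $W\succeq V$ and $I(V)\ge I(W)-10\epsilon$ for some $V\in\mathcal V$.*

*Proof.* The useless channel serves every $W$ with $I(W)\le2\epsilon$. For any other $W$, let $W'$ be the degraded channel obtained by multiplying $u$ by $1-\epsilon^2$. This is the $\boxtimes$-product of $W$ with a BSC whose Bhattacharyya parameter is $\epsilon$. By (1), $I(W')\ge I(W)-\epsilon$. In particular, $F_{W'}\ge m_1(W')\ge I(W')\ge\epsilon$.

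Cover $[0,1-\epsilon^2]$ by the intervals $\mathcal I_i=[1-2^{-i},1-2^{-i-1})$ with $0\le i\le2\log(1/\epsilon)$. The interval $\mathcal I_i$ has half-length $h_i=2^{-i-2}$ and center $u_i=1-3h_i$. Expanding around these centers gives
$$F_{W'}(a)=\sum_i\sum_{r\ge0}\frac{(ah_i)^r}{(1-au_i)^{r+1}}\,M_{i,r},\qquad M_{i,r}=\mathbb E\Big[u\Big(\frac{u-u_i}{h_i}\Big)^r\mathbf 1_{u\in\mathcal I_i}\Big]\in[-1,1].$$
The coefficient of $M_{i,r}$ is at most $3^{-r-1}/h_i$, and $\sum_i1/h_i\le8/\epsilon^2$.

Sort the channels $W'$ into classes according to the integers $\lfloor M_{i,r}/\epsilon^4\rfloor$, for all $i$ and all $r\le\lceil4\log_3(1/\epsilon)\rceil$. There are $O(\log^2(1/\epsilon))$ such integers, and each takes $O(\epsilon^{-4})$ values. So there are $2^{O(\log^3(1/\epsilon))}$ classes. Within a class, the functions $F$ differ by at most $8\epsilon^2$.

Choose a representative $W''$ of each nonempty class. Let $V$ be $W''$ followed by an erasure of probability $8\epsilon$. Every $W'$ in the class satisfies
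$$F_{W'}\ge F_{W''}-8\epsilon^2\ge(1-8\epsilon)F_{W''}=F_V,$$
so $W\succeq W'\succeq V$. Finally, (5) gives $I(W'')\ge I(W')-\epsilon$, and hence $I(V)\ge I(W)-10\epsilon$. ∎

*Proof of the upper bound in Theorem 6.* Apply Proposition 7 with $\epsilon/10$. Take the polar codes with information sets $\mathcal D^n(V)$, for those $V\in\mathcal V$ with $I(V)\ge C-\epsilon$. If $W\succeq V$, then $\mathcal D^n(V)\subseteq\mathcal D^n(W)$ by Proposition 3(b). The SC error probability on $W$ is then at most $n\cdot n^{-2}$. ∎

## IV. A Matching Lower Bound

For each large integer $R$ we construct $2^{R^3}$ channels of capacity $C$ whose pairwise distances $\Delta$ are at least $e^{-O(R)}$. Constants in this section may depend on the kernel and on $C$.

All our channels have the following form. With probability $1-\alpha$ the input is erased. Otherwise it passes through $\mathrm{BSC}(px)$, where $p$ is now a small fixed number and $x\in[0,x_{\max}]$ is a random *mark* known to the receiver.

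For a word $s$ in the letters $-$ and $+$, Proposition 1 represents $W^s$ as a tree of $\boxtimes$ and $\circledast$ nodes, with independent copies of $W$ at the leaves. Given the erasure pattern, we define *open* nodes and their *bridges* recursively.

- A leaf is open if it is not erased. It is then its own only bridge.
- A $\boxtimes$ node is open if all its children are open. Its bridges are those of all its children.
- A $\circledast$ node is open if some child is open. If exactly one child is open, the node has the bridges of that child. Otherwise it has none.

A node that is not open carries a useless channel. Let $\alpha_s$ be the probability that the root is open. Let $B_s$ be the number of bridges of the root, conditioned on the root being open. Neither $\alpha_s$ nor the law of $B_s$ depends on $p$ or on the marks.

The first proposition shows that, to first order in $p$, a suitable combination of two synthesized capacities depends only on the bridges. Put
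$$J_s(W)=d-1-d\,\frac{I(W^s)}{\alpha_s}+\frac{I(W^{s-})}{\alpha_s^d},\qquad\Phi(T_1,\dots,T_d)=\Big(\sum_iT_i\Big)\ln\sum_iT_i-\sum_iT_i\ln T_i .$$

**Proposition 8.** *Let $N=\ell^{|s|+1}$ and $\zeta=2\sqrt{px_{\max}}$, and assume $N\zeta\le1$. Let $T_1,\dots,T_d$ be independent, each distributed as the sum of $B_s$ independent marks. Then*
$$J_s(W)=\frac p{\ln2}\,\mathbb E\,\Phi(T_1,\dots,T_d)+O(N^3\zeta^3).$$

*Proof.* Condition on the erasure pattern and the marks. We claim that the channel at an open node with $\nu$ leaves has two properties:

- Its Bhattacharyya parameter is at most $\nu\zeta$.
- It equals $A\boxtimes Q$, where $A$ is the $\boxtimes$-product of the channels at the bridges and $Z(Q)\le\nu^2\zeta^2$.

An empty product is the noiseless channel. Both properties follow by induction from (1). At a $\circledast$ node with at least two open children, $Q$ is the whole channel, and we multiply the bounds on $Z$ for two of these children.

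The quantity $J_s(W)$ is the expectation of
$$\sum_{i=1}^dH(A_i\boxtimes Q_i)-H(A_1\boxtimes Q_1\boxtimes\dots\boxtimes A_d\boxtimes Q_d)\tag{6}$$
over $d$ independent open trees, which together have at most $N$ leaves. By (1), any BMS channels $P$ and $Q$ satisfy
$$|H(P\boxtimes Q)-H(P)-H(Q)|\le Z(P)Z(Q).$$
We may therefore split off each $Q_i$ in (6) at a cost of $O(N^3\zeta^3)$. The terms $H(Q_i)$ cancel, and $\sum_iH(A_i)-H(A_1\boxtimes\dots\boxtimes A_d)$ remains.

A $\boxtimes$-product of BSCs whose marks sum to $T$ is a BSC with crossover probability in $[pT-(pT)^2,\,pT]$. Its entropy in nats is
$$pT\big(1-\ln(pT)\big)+O\big((pT)^{3/2}\big).$$
Insert this for each $A_i$ and for their product, and use $pT\le N\zeta^2/4$. ∎

Next we show that the number of bridges can be concentrated near any prescribed value, using a word of logarithmic length. Alternating series and parallel composition is the amplification technique of Moore and Shannon and of Valiant [15]. Here we use it to control the number of bridges.

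**Proposition 9.** *Fix $A\ge1$ and a compact interval $\mathcal A\subset(0,1)$. There is a constant $K_1$ such that the following holds for all large $R$. For every $\alpha\in\mathcal A$ and every $t\in[e^R,e^{AR}]$ there is a word $s$ in the letters $-$ and $+$ with*
$$|s|\le K_1R,\qquad\alpha_s\ge e^{-R},\qquad\mathbb E\,(B_s/t-1)^2\le R^{-3}.$$

*Proof.* We build $s$ letter by letter and track
$$\lambda=-\ln(1-\alpha_s),\qquad\mu=\mathbb E\,B_s,\qquad\sigma^2=\operatorname{Var}(B_s)/\mu^2.$$
The letter $-$ replaces $\alpha_s$ by $\alpha_s^d$, and replaces $B_s$ by a sum of $d$ independent copies. The letter $+$ replaces $\lambda$ by $b\lambda$, and multiplies $B_s$ by an independent Bernoulli variable of mean
$$\frac{b\,\alpha_s(1-\alpha_s)^{b-1}}{1-(1-\alpha_s)^b}=\frac{g(b\lambda)}{g(\lambda)},\qquad\text{where }g(\lambda)=\frac\lambda{e^\lambda-1}.$$
Note that $-(\ln g)'(\lambda)=(1-e^{-\lambda})^{-1}-\lambda^{-1}$ lies in $[\frac12,1]$.

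*Rounds.* Let $\theta_*=1/(4b)$. A *round with parameter* $\theta\in(0,\theta_*]$ may be started whenever $\lambda\le\theta/(2b)$. It appends the letter $+$ until $\lambda\in(\theta/b,\theta]$, and then appends one letter $-$.

The Bernoulli means within a round multiply to $e^{-z}$, where $\theta/(4b)\le z\le\theta$. Hence the round acts by
$$\ln\mu\ \mapsto\ \ln\mu+\ln d-z,\qquad\quad\sigma^2\ \mapsto\ \frac{e^z(1+\sigma^2)-1}d\le\frac23\sigma^2+\theta.\tag{7}$$
After the round we have $(\theta/(2b))^d\le\alpha_s\le\lambda\le\theta^2$. The last inequality uses $-\ln(1-y^2)\le-y\ln(1-y)$ for $y\in[0,1)$. Any round with parameter in $[\theta/2,\theta_*]$ may therefore follow, and it has $O(\log(1/\theta))$ letters.

*Coarse adjustment.* Begin with a bounded number of letters $-$, so that $\lambda\le\theta_*^2$. At this point $\sigma=0$. Let $q=\lceil K'\ln R\rceil$, where $K'$ is a large constant, and consider
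$$\xi=\ln\mu+q\ln d-\ln t .$$
For large $R$ it is initially negative. Perform rounds with parameter $\theta_*$ until $\xi\ge1$ for the first time. Each round raises $\xi$ by an amount in $[\ln d-\frac18,\ln d]$. So we use $O(R)$ letters and stop at a value $\xi_0\in[1,1+\ln d]$. By (7), $\sigma^2\le1$ throughout.

*Fine adjustment.* Perform exactly $q$ further rounds. For $0\le i<q$ use the parameter $\theta_i=\min\{\theta_*,\xi_i/2\}$, and put $\xi_{i+1}=\xi_i-z_i$, where $z_i$ is the loss in (7). Then
$$\xi_i/2\le\xi_{i+1}\le\rho\,\xi_i$$
for a constant $\rho\in[\frac34,1)$ that depends only on the kernel.

The lower bound gives $\theta_{i+1}\ge\theta_i/2$. So all these rounds are allowed, they use $O(q^2)$ letters in total, and the final $\alpha_s$ is at least $R^{-O(1)}$.

The upper bound and (7) show that the final value of $\sigma^2$ is $O(\rho^q)$. Also, the final mean satisfies $\ln(\mu/t)=\xi_q=O(\rho^q)$. Thus $\mathbb E(B_s/t-1)^2=O(\rho^q)$, which is at most $R^{-3}$ if $K'$ is large enough. ∎

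It remains to choose the value of $t$ at which a given perturbation is visible. Define
$$\kappa(v)=e^{v/2}\ln(1+e^{-v})+e^{-v/2}\ln(1+e^v).$$
For $r,x>0$ we then have
$$f(r,x):=(r+x)\ln(r+x)-r\ln r-x\ln x=\sqrt{rx}\ \kappa\big(\ln(r/x)\big),\tag{8}$$
and $f(r,x)=0$ if $rx=0$.

**Proposition 10.** *There is an absolute constant $K$ with the following property. Let $R\ge2$ be an integer, let $c=(c_0,\dots,c_{R^2})$ be a nonzero real vector, and put*
$$\psi(\tau)=\sum_{j=0}^{R^2}c_j\,\kappa(\tau-j/R),\qquad m=\max_{\tau\in\mathbb R}|\psi(\tau)|.$$
*Then $m\ge e^{-KR}\|c\|_1$, the maximum is attained in $[-KR,KR]$, and $|\psi'|\le KRm$ on $\mathbb R$.*

*Proof.* For $0<\operatorname{Re}z<1$ we have $\int_0^\infty y^{-z-1}\ln(1+y)\,dy=\pi/(z\sin\pi z)$. Taking $z=\frac12\pm i\omega$ shows that $\kappa$ has the Fourier transform
$$\hat\kappa(\omega)=\frac{\pi}{(\frac14+\omega^2)\cosh\pi\omega}.$$
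Restrict Parseval's integral for $\psi$ to $[-\pi R,\pi R]$, which is a full period of $\sum_jc_je^{-i\omega j/R}$. This gives
$$\frac{R\,\hat\kappa(\pi R)^2}{R^2+1}\,\|c\|_1^2\ \le\ R\,\hat\kappa(\pi R)^2\|c\|_2^2\ \le\ \|\psi\|_2^2\ \le\ m\,\|c\|_1\|\kappa\|_1 .$$
Hence $m\ge e^{-O(R)}\|c\|_1$. Since $\kappa(v)=O(e^{-|v|/3})$, the maximum is attained at distance $O(R)$ from the origin.

The function $\kappa$ is analytic and bounded on the strip $|\operatorname{Im}v|\le1$. On this strip, $|\psi|=O(\|c\|_1)\le e^{O(R)}m$. Hadamard's three lines theorem then gives $|\psi|=O(m)$ on the narrower strip $|\operatorname{Im}\tau|\le1/R$. Cauchy's estimate on discs of radius $1/R$ gives $|\psi'|=O(Rm)$ on the real line. ∎

*Proof of the lower bound in Theorem 6.*

*The channels.* Let $K$ be the constant of Proposition 10, and put
$$x_j=e^{(K+2)R+j/R}\quad(0\le j\le R^2),\qquad x_{\max}=x_{R^2}.$$
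The small parameters $p$ and $\eta$ are fixed at the end. For $0\le j<R^2$ choose arbitrary weights
$$w_j\in\frac1{2^{R+1}R^2}\,\{0,1,\dots,2^R-1\}.$$
There are $2^{R^3}$ such choices $w$. For each of them set
$$w_{R^2}=\frac12-\sum_{j<R^2}w_j\,\frac{H_b(px_j)}{H_b(px_{\max})}\in\big[0,\tfrac12\big].$$
Let $\Pi_w$ be the distribution with mass $w_j$ at $x_j$ and the remaining mass at $0$.

In the channel $W_w$, a mark equals $1$ with probability $1-\eta$. Otherwise the mark is *special* and is drawn from $\Pi_w$. By the choice of $w_{R^2}$, the number
$$h_0=\mathbb E\,H_b(px)=(1-\eta)H_b(p)+\tfrac\eta2H_b(px_{\max})$$
does not depend on $w$. With $\alpha=C/(1-h_0)$, every $W_w$ has capacity exactly $C$. Moreover, $\alpha$ lies in $\mathcal A=[C,\frac{1+C}2]$ once $px_{\max}$ is small.

*The word.* Fix $w\ne w'$ and apply Proposition 10 with $c_j=(w_j-w_j')\sqrt{x_j}$. Since $\|c\|_1\ge2^{-R-1}R^{-2}$, we have $m\ge e^{-O(R)}$. After exchanging $w$ and $w'$ if necessary, $\psi(\tau_*)=m$ for some $|\tau_*|\le KR$. By (8), for $r>0$,
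$$\Lambda(r):=\int f(r,x)\,d(\Pi_w-\Pi_{w'})(x)=\sqrt r\ \psi\big(\ln r-(K+2)R\big).$$
In particular, $|\Lambda(r)|\le m\sqrt r$ for all $r\ge0$.

Let $s$ be the word of Proposition 9 for
$$t=\frac1d\,e^{(K+2)R+\tau_*}\in\big[e^R,e^{(2K+2)R}\big].$$
Put $N=\ell^{|s|+1}$. Then $N\le e^{O(R)}$, with a constant that does not depend on $p$ or $\eta$.

*Expansion in $\eta$.* Let $B_1,\dots,B_d$ be independent copies of $B_s$, and let $\Sigma=B_1+\dots+B_d\le N$. Given these numbers, we distinguish three cases.

- If no bridge has a special mark, the value of $\Phi$ is the same for $w$ and $w'$.
- A given bridge is the only special one with probability $\eta+O(N\eta^2)$.
- At least two bridges are special with probability $O(N^2\eta^2)$.

We have $0\le\Phi\le Nx_{\max}\ln d$, and $\Pi_w-\Pi_{w'}$ has total mass zero. Using the symmetry of $\Phi$, we obtain
$$\mathbb E_w\Phi-\mathbb E_{w'}\Phi=\eta\,d\ \mathbb E\big[B_1\big(\Lambda(\Sigma-1)-\Lambda(B_1-1)\big)\big]+O(N^3\eta^2x_{\max}),\tag{9}$$
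where terms with $B_1=0$ are zero.

*The main term.* Let $\mathcal E$ be the event that $|B_i/t-1|\le R^{-5/4}$ for all $i$. By Proposition 9 and Chebyshev's inequality, $\Pr[\mathcal E^c]\le dR^{-1/2}$.

On $\mathcal E$, the number $\ln(\Sigma-1)-(K+2)R$ is within $O(R^{-5/4})$ of $\tau_*$. The bound $|\psi'|\le KRm$ then gives
$$B_1\Lambda(\Sigma-1)\ge(\sqrt d-o(1))\,m\,t^{3/2}\qquad\text{on }\mathcal E .$$
Here and below, $o(1)$ refers to $R\to\infty$ and is uniform in $w$ and $w'$. Hölder's inequality bounds the other contributions:
$$\mathbb E\big[B_1|\Lambda(\Sigma-1)|\,\mathbf 1_{\mathcal E^c}\big]\le m\,(\mathbb E\,\Sigma^2)^{3/4}\Pr[\mathcal E^c]^{1/4}=o(1)\,m\,t^{3/2},$$
$$\mathbb E\big[B_1|\Lambda(B_1-1)|\big]\le m\,(\mathbb E\,B_1^2)^{3/4}=(1+o(1))\,m\,t^{3/2}.$$
So the expectation on the right of (9) is at least $(\sqrt d-1-o(1))\,m\,t^{3/2}$. As $d\ge2$, this is at least $m/3$ for large $R$.

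*Choice of the parameters.* Proposition 8 and (9) give a constant $K_2$, independent of $R,p,\eta,w,w'$, such that
$$J_s(W_w)-J_s(W_{w'})\ge p\,\big(\eta\,e^{-K_2R}-\eta^2e^{K_2R}-\sqrt p\,e^{K_2R}\big)$$
whenever $\sqrt p\le e^{-K_2R}$ and $R$ is large. We take $K_2$ large enough that this condition on $p$ also ensures $N\zeta\le1$ and $\alpha\in\mathcal A$.

Choose $\eta=e^{-3K_2R}$ and $p=e^{-12K_2R}$. The right side is then at least $\frac12e^{-16K_2R}$ for large $R$.

On the other hand, $\alpha_s$ is the same for both channels. The definition of $J_s$ and (4) give
$$|J_s(W_w)-J_s(W_{w'})|\le(d+1)\,\alpha_s^{-d}\,N\,\Delta(W_w,W_{w'}).$$
Since $\alpha_s\ge e^{-R}$, there is a constant $K_3$ such that $\Delta(W_w,W_{w'})\ge e^{-K_3R}$ for all $w\ne w'$.

Given a small $\epsilon$, take the largest integer $R$ with $e^{-K_3R}>2\epsilon$. By Proposition 2, a code of rate at least $C-\epsilon$ is reliable on at most one of the channels $W_w$. Hence $\log\mathcal N_C(\epsilon)\ge R^3=\Omega(\log^3(1/\epsilon))$. ∎

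## V. Alignment for Less Noisy and More Capable Channels

We now allow asymmetric channels and i.i.d. inputs with any distribution $P_X$. The set $\mathcal D^n(X|Y)$ is defined as before from the entropies $H(U_i|U^{i-1},Y^n)$.

Let $X'$ be uniform and independent of $(X,Y)$, and let $W_P$ be the channel $X'\to(Y,X\oplus X')$. It is a BMS channel with crossover probability $\min_xP_{X|Y}(x|Y)$. Since $X\oplus X'$ is independent of $(X,Y)$ and the transform is linear, $\mathcal D^n(X|Y)=\mathcal D^n(W_P)$.

**Theorem 11.** *Let $W:X\to Y$ and $V:X\to Z$ be binary-input channels. Then $\mathcal D^n(X|Z)\mathrel{\dot\subseteq}\mathcal D^n(X|Y)$ holds for every input distribution if and only if $W\succeq V$.*

*Proof.* Sufficiency is Proposition 3(b). For necessity, let $\pi=P_X(1)\in(0,1)$ and put
$$\chi_W(\pi)=\sum_y\frac{(W(y|1)-W(y|0))^2}{P_Y(y)}=-\ln2\ \frac{d^2}{d\pi^2}I(X;Y).$$
By Bayes' rule, $P_{X|Y}(1|Y)$ has mean $\pi$ and variance $\pi^2(1-\pi)^2\chi_W(\pi)$. Therefore
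$$m_1(W_P)=(1-2\pi)^2+4\pi^2(1-\pi)^2\chi_W(\pi).\tag{10}$$
If $m_1(V_P)>m_1(W_P)$ for some $\pi$, then Proposition 4 and (3) contradict the assumed inclusion. So $\chi_W\ge\chi_V$ on $(0,1)$, and $W\succeq V$ by Proposition 3(a). ∎

Theorem 7 and Corollary 9 of [1], restated in [6, Proposition 2.3], assert the inclusion $\mathcal D^n(X|Z)\mathrel{\dot\subseteq}\mathcal D^n(X|Y)$ whenever $W$ is more capable than $V$ and $P_X$ maximizes $I(X;Y)-I(X;Z)$. The next example refutes this. Sums denote mixtures whose component is known to the receiver.

**Proposition 12.** *Let*
$$W=\tfrac{199}{200}\mathrm{BSC}(\tfrac1{20})+\tfrac1{200}\mathrm{BSC}(\tfrac14),\qquad V=\tfrac{199}{200}\mathrm{BSC}(\tfrac1{20})+\tfrac1{800}\mathrm{BSC}(\tfrac1{10})+\tfrac3{800}\mathrm{BSC}(\tfrac12).$$
*Then $W$ is more capable than $V$, and the uniform input is the unique maximizer of $I(X;Y)-I(X;Z)$. For Arıkan's kernel, nevertheless, $|\mathcal D^n(V)\setminus\mathcal D^n(W)|=\Omega(n)$.*

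*Proof.* We have $F_W-F_V=\varphi/200$, where
$$\varphi(a)=\frac1{4-a}-\frac4{25-16a}=\frac{9-12a}{(4-a)(25-16a)}.$$
The difference $I(X;Y)-I(X;Z)$ is an even function of the input bias $t$. Its derivative is a negative multiple of $\int_0^t\varphi(y^2)\,dy$. On $[0,1]$ this integral first increases and then decreases, and at $t=1$ it equals $(\frac14-\frac15)\ln3>0$. So the difference strictly decreases on $[0,1]$, and it vanishes at $t=1$. This proves the first two claims.

The channel $W\circledast\mathrm{BSC}(\pi)$ is equivalent to $W_P$. By (10), its first moment is $a+(1-a)^2F_W(a)$ with $a=(1-2\pi)^2$, and likewise for $V$. Bilinearity and symmetry of $\circledast$ give
$$200\,\big(m_1(W^+)-m_1(V^+)\big)=\mathbb E_W\big[(1-u)^2\varphi(u)\big]+\mathbb E_V\big[(1-u)^2\varphi(u)\big].$$
The function $(1-u)^2\varphi(u)$ is at most $0.09$ on $[0,1]$, and it is below $-6\cdot10^{-4}$ at $u=0.81$. Each expectation is therefore at most
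$$\frac{0.09-199\cdot6\cdot10^{-4}}{200}<0.$$
Hence $m_1(V^+)>m_1(W^+)$. Proposition 4 gives $I(V^s)>I(W^s)$ for a word $s=+-\cdots-$, and (3) completes the proof. ∎

The gap in [1, Theorem 7] is in the last step of its proof. That step uses the nearly maximal entropy of the bits frozen for $Y$, given $Z^n$. Membership in $\mathcal D^n(X|Z)$, however, also conditions on the earlier bits that are not frozen. The less noisy theorem of [1] is not affected.

## VI. Discussion

For a fixed kernel, the loss found in [3] for one pair of channels occurs for every pair of inequivalent BMS channels of equal capacity. Theorem 6 measures how much the encoder must know to keep this loss below $\epsilon$.

The three logarithmic factors have the same origin in both bounds. There are about $\log(1/\epsilon)$ relevant orders of magnitude of the crossover probability. Each contributes about $\log(1/\epsilon)$ parameters, and each parameter must be known to about $\log(1/\epsilon)$ bits. The full order is needed already for erasure channels whose unerased bits are flipped with probability at most $\epsilon^{\Omega(1)}$.

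We have not determined the leading constant in Theorem 6, or whether it depends on the kernel. Our lower bound also does not quantify how quickly the kernel must grow with $1/\epsilon$ before one code suffices. Finally, all proofs use binary inputs, and we do not know whether the polarized sets determine the channel over larger prime alphabets, up to relabeling of the inputs.
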